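\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}

\begin{document}

\title[Sharp rates in Datko-type theorems]{Sharp rates in Datko-type theorems for polynomial behavior in mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E15, 37L55, 34D20, 46B07}
\keywords{polynomial stability, polynomial instability, skew-evolution semiflows, Datko's theorem, Banach function spaces, cotype}

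\begin{abstract}
We study how fast a stochastic skew-evolution semiflow must decay in mean when a monotone functional of its orbits is bounded. The semiflow is assumed to be polynomially bounded in mean and to have a nonsingular base; an example shows that Datko's theorem can fail without the latter assumption. For every monotone functional that is left-continuous along rays, we determine which bounds force polynomial stability, and we find the optimal exponent and an explicit decay estimate. This identifies the Banach spaces of functions or sequences for which Datko's criterion is valid, and the Rolewicz functionals for which the optimal exponent is attained. A parallel estimate holds for instability. Finally, on an infinite-dimensional Banach space with cotype index $q$, uniform weak $p$-summability of the expected orbits at geometric times forces stability exactly when $1/p+1/q>1$.
\end{abstract}

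\maketitle

\section{Introduction}
Skew-evolution semiflows provide a common language for semigroups, evolution families and cocycles, and much of their stability theory consists in deducing a rate of decay from an integral condition. The model is Datko's theorem \cite{Datko}. In its usual form, it says that for $1\le p<\infty$ a strongly continuous, exponentially bounded evolution family $U$ on a Banach space $\X$ is exponentially stable precisely when
$$
\sup_{s\geq 0}\int_s^\infty\|U(t,s)x\|^p\,dt<\infty,\quad\forall x\in\X.
$$
Zabczyk \cite{Zabczyk} and Rolewicz \cite{Rolewicz} replaced the $p$-th power by more general functions. Van Neerven brought in Banach function spaces \cite{vN95} and later monotone functionals \cite{vN02}; see also \cite{PPP}. For evolution families, Duoc \cite{Duoc} proved the criterion for a class of translation invariant function spaces in which the norm of $\calX_{[0,t]}$ tends to infinity.

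Versions in mean appear in \cite{Stoica, Drag, FMB}. Our starting point is the paper of Hai \cite{Hai} on stochastic skew-evolution semiflows $(\Phi,\zeta)$ that are polynomially bounded in mean. Put
\begin{equation}\label{orbit}
f_{s,g}(t)=\int_{\calM}\|\Phi(ts,s,y)g(y)\|\,d\PP(y),\quad t\ge1.
\end{equation}
Theorem 3.5 of \cite{Hai} derives polynomial stability in mean from a bound $|f_{s,g}|_{\calQ}\le K\|g\|_1$, where $\calQ$ is a Banach function space with
\begin{equation}\label{hai-class}
\lim_{t\to\infty}\inf_{s\ge1}|\calX_{[s,ts)}|_{\calQ}=\infty.
\end{equation}
Theorem 3.3 there is a discrete analogue, for non-decreasing sampling times with $t_{mn}\le am^bt_n$, and Theorems 4.3 and 4.5 treat instability. Recently G\u{a}in\u{a}, L\u{a}zureanu and Lupa \cite{GLL} obtained weighted summability criteria for discrete cocycles with general growth rates.

The criteria in \cite{Hai, Duoc, GLL} assert that some positive exponent exists. This leaves the question of which exponent a given bound guarantees. For $L^p$-norms the answer $1/(pK^p)$ is classical \cite[Chapter 3]{vNbook}. For the powers of a single operator it can be read off from results on slowly decaying orbits \cite{Muller, vN95}.

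We answer the question for every monotone functional $J$ that is left-continuous along rays, assuming polynomial boundedness in mean and nonsingularity of $\zeta$. The bound $J(f_{s,g})\le K$ for $\|g\|_1=1$ forces polynomial stability in mean if and only if $J(\calX_{[1,T_0]})>K$ for some $T_0$. In that case
$$
f_{s,g}(t)\le C\exp\Big(-\int_{T_0}^t\alpha(T)\frac{dT}{T}\Big),\qquad
\alpha(T)=\sup\{a\ge0:J(t^{-a}\calX_{[1,T]})>K\},
$$
and the exponent $\lim_{T\to\infty}\alpha(T)$ is optimal for every $J$ and $K$ (Theorems \ref{main} and \ref{optimal}). No convexity, homogeneity or invariance of $J$ is needed. Under the same two assumptions we obtain the following.
\begin{itemize}
\item Condition \eqref{hai-class} can be replaced by $|\calX_{[1,T]}|_\calQ\to\infty$, which is also necessary, and the sampling times can be arbitrary. If moreover $\calQ$ contains all negative powers and $K>\inf_a|t^{-a}|_\calQ$, then the optimal exponent is attained and is the root of $|t^{-a}|_\calQ=K$ (Theorem \ref{norms}).
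\item For a Rolewicz bound $\int_1^\infty R(f_{s,g}(t))\,dt/t\le K$, the optimal exponent is $K^{-1}\int_0^1R(v)\,dv/v$. When finite, it is attained if and only if $\int_0^1R(v)\ln(1/v)\,dv/v<\infty$ (Theorem \ref{rolewicz}).
\item In infinite dimensions, an $l^p$-bound on the expected orbits, tested against functionals at geometric times, suffices if and only if $1/p+1/q(\X)>1$, where $q(\X)$ is the cotype index (Theorem \ref{weak}). For a single operator there is no such restriction \cite{Weiss, Gluck}.
\item The reciprocal estimate holds for instability, without an injectivity hypothesis (Theorem \ref{main-un}).
\end{itemize}

Nonsingularity is not assumed in \cite{Hai}, but some such hypothesis is needed. Example \ref{singular} shows that the four theorems quoted above fail, as stated, over one of the base semiflows considered there.

Cutting an orbit at times where it falls below a given exponential is an old device, familiar from Pliss's lemma \cite{Pliss} and from Gripenberg's algorithm for the joint spectral radius \cite{Grip}. We let the exponent depend on the time that remains, and we carry out the cutting on sets of positive probability.

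\section*{Notations}
The letter $\X$ denotes a nonzero real or complex Banach space, and $\calL(\X)$ its algebra of bounded operators. We fix a probability space $(\calM,\calB,\PP)$ and write $\calL^1$ for the Bochner space of $\X$-valued functions on it, with norm $\|\cdot\|_1$. The indicator of a set $A$ is $\calX_A$. On $\R_{\ge1}=[1,\infty)$ we use the functions
$$
e_a(t)=t^{-a},\qquad e_{a,T}=e_a\calX_{[1,T]}.
$$
We agree that $1/0=\infty$ and $e^{-\infty}=0$. A function that does not belong to a given Banach function space has infinite norm in it.

\section{Preliminaries}
\subsection{Skew-evolution semiflows}
As in \cite{Hai}, a \emph{stochastic skew-evolution semiflow} $(\Phi,\zeta)$ consists of measurable maps $\zeta(t,s,\cdot):\calM\to\calM$ and operators $\Phi(t,s,y)\in\calL(\X)$ such that $\zeta(s,s,y)=y$, $\Phi(s,s,y)=I$ and
$$
\zeta(t,s,y)=\zeta(t,r,\zeta(r,s,y)),\qquad \Phi(t,s,y)=\Phi(t,r,\zeta(r,s,y))\Phi(r,s,y)
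$$
for $t\ge r\ge s\ge0$ and $y\in\calM$. So that means make sense, each map $y\mapsto\Phi(t,s,y)x$ is supposed to be Bochner measurable. No regularity in time is required. An evolution family is regarded as such a pair with $\zeta(t,s,y)=y$.

\begin{defn}
With the notation \eqref{orbit}, the pair $(\Phi,\zeta)$ is called
\begin{enumerate}
\item \emph{polynomially bounded in mean} if for some $M\ge1$ and $\omega,\theta>0$,
\begin{equation}\label{growth}
f_{s,g}(t)\le Mt^\omega\|g\|_1,\quad\forall t\ge1,\ s\ge\theta,\ g\in\calL^1;
\end{equation}
\item \emph{polynomially stable in mean with exponent} $a>0$ if for some $C,s_0>0$ we have $f_{s,g}(t)\le Ct^{-a}\|g\|_1$ for all $t\ge1$, $s\ge s_0$, $g\in\calL^1$;
\item \emph{polynomially unstable in mean with exponent} $a>0$ if the same holds with the inequality $f_{s,g}(t)\ge C^{-1}t^{a}\|g\|_1$.
\end{enumerate}
The semiflow $\zeta$ is \emph{nonsingular} if the image of $\PP$ under each $\zeta(t,s,\cdot)$ is absolutely continuous with respect to $\PP$.
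\end{defn}

Our standing hypothesis is
\begin{equation}\tag{H}\label{H}
\text{$\zeta$ is nonsingular and \eqref{growth} holds.}
\end{equation}
We say that a condition \emph{forces} a property if every pair satisfying \eqref{H} and the condition has that property. Measure preserving semiflows, such as the Wiener shift, are nonsingular. The next example explains why the hypothesis is made.

\begin{exa}\label{singular}
Let $\PP$ be the Wiener measure on real continuous paths, and let $\zeta(t,s,v)=\frac{t+1}{s+1}v$, as in \cite[Example 2.3]{Hai}. Put
$$
V(v)=\limsup_{n\to\infty}\Big(\sum_{k=1}^{2^n}|v(k2^{-n})-v((k-1)2^{-n})|^2\Big)^{1/2}.
$$
Then $V(cv)=cV(v)$ for $c>0$, and $V=1$ almost surely by L\'evy's theorem on quadratic variation. Let $b(v)=(1+\ln V(v))^{-2}$ if $1\le V(v)<\infty$, and $b(v)=1$ otherwise. Consider the cocycles
$$
\Phi_\pm(t,s,v)=\big(b(\zeta(t,s,v))/b(v)\big)^{\pm1}I.
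$$
For $s,t\ge1$ we have $\sqrt t\le\frac{ts+1}{s+1}\le t$. Hence, for $\|g\|_1=1$, the orbits of $\Phi_\pm$ satisfy
$$
(1+\ln t)^{-2}\le f_{s,g}(t)^{\pm1}\le(1+\tfrac12\ln t)^{-2}.
$$
Both cocycles are invertible and polynomially bounded in mean, and the quantities $\int_1^\infty f_{s,g}(t)^{\pm1}dt/t$ and $\sum_jf_{s,g}(j)^{\pm1}/j$ are uniformly bounded. Yet $\Phi_+$ is not polynomially stable in mean, and $\Phi_-$ is not polynomially unstable in mean. Thus Theorems 3.3, 3.5, 4.3 and 4.5 of \cite{Hai} fail for this $\zeta$. Their proofs apply estimates for $\Phi(t,r,y)$ to $\Phi(t,r,\zeta(r,s,y))$.
\end{exa}

Nonsingularity justifies that step.

\begin{lem}\label{pathwise}
Assume \eqref{H}. If $t\ge r\ge s\ge\theta$ and $h:\calM\to\X$ is Bochner measurable, then
$$
\|\Phi(t,r,\zeta(r,s,y))h(y)\|\le M(t/r)^\omega\|h(y)\|\quad\text{for almost every }y.
$$
\end{lem}
\begin{proof}
Almost all values of $h$ lie in a separable subspace $\X_0$. Fix $x\in\X_0$. Testing \eqref{growth} on the functions $x\calX_A$, $A\in\calB$, gives $\|\Phi(t,r,z)x\|\le M(t/r)^\omega\|x\|$ for almost every $z$. By separability, one null set $N$ serves for all $x\in\X_0$. By nonsingularity, $\zeta(r,s,y)\notin N$ for almost every $y$.
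\end{proof}

\subsection{Gauges and Banach function spaces}
\begin{defn}
A \emph{gauge} is a map $J$ from the functions $f:\R_{\ge1}\to[0,\infty]$ to $[0,\infty]$ such that
\begin{enumerate}
\item $J(f)\le J(h)$ whenever $f\le h$ everywhere;
\item $J(f)=\sup_{0<c<1}J(cf)$.
\end{enumerate}
It is a \emph{norm gauge} if also $J(0)=0$, $J(cf)=cJ(f)$ for $c>0$, and $J(f+h)\le J(f)+J(h)$.
\end{defn}

\begin{exa}\label{gauges}
(a) A Banach function space $\calQ$ over $\R_{\ge1}$ gives the norm gauge $J(f)=\inf\{|h|_\calQ:h\in\calQ,\ |h|\ge f\text{ a.e.}\}$. It equals $|f|_\calQ$ for measurable $f$, and we keep this notation for all $f$.

(b) A Banach sequence space $\calE$ and any sequence $\{t_j\}\subset\R_{\ge1}$ give the norm gauge $J(f)=|\{f(t_j)\}|_\calE$.

(c) Call $R:[0,\infty)\to[0,\infty)$ a \emph{Rolewicz function} if it is non-decreasing, left-continuous, and vanishes exactly at $0$. Let $J_R(f)$ be the supremum of $\int_1^\infty R(h(t))\,dt/t$ over finite measurable $h$ with $0\le h\le f$. By monotone convergence, $J_R$ is a gauge.
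\end{exa}

\begin{defn}
Let $J$ be a gauge and $K>0$. The pair $(J,K)$ is \emph{effective} if $J(\calX_{[1,T_0]})>K$ for some $T_0>1$. We then fix such a $T_0$ and define the \emph{profile} and the \emph{critical exponent} by
$$
\alpha(T)=\sup\{a\ge0:J(e_{a,T})>K\}\quad(T\ge T_0),\qquad\alpha_*=\sup_{T\ge T_0}\alpha(T).
$$
\end{defn}

The profile is non-decreasing. If $J(e_{a,T})>K$, then $J(ce_{a,T})>K$ for some $c<1$, and $e_{a+\varepsilon,T}\ge ce_{a,T}$ for small $\varepsilon>0$. Consequently $\alpha(T)\in(0,\infty]$, and for $a\ge0$,
\begin{equation}\label{open}
J(e_{a,T})>K\iff a<\alpha(T).
\end{equation}

For norm gauges we shall use the two conditions
\begin{gather}
\lim_{T\to\infty}J(\calX_{[1,T]})=\infty,\tag{N1}\label{N1}\\
J(e_a)<\infty,\quad\forall a>0.\tag{N2}\label{N2}
\end{gather}

\begin{lem}\label{root}
Let $J$ be a norm gauge with \eqref{N1} and \eqref{N2}, and let $K>\inf_{a>0}J(e_a)$. Then $\alpha_*$ is the unique positive root of $J(e_a)=K$, and $\alpha_*-\alpha(T)=O(T^{-\eta})$ for some $\eta>0$.
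\end{lem}
\begin{proof}
Since $a\mapsto t^{-a}$ is convex, the function $N(a)=J(e_a)$ is finite, non-increasing and convex on $(0,\infty)$. In particular it is continuous. Choose $b$ with $N(b)<K$. Then $\alpha_*\le b$ by \eqref{open}.

Put $\eta=\alpha(T_0)/2$. For $T\ge T_0$ we have $e_{\alpha(T)}\le e_{\alpha(T),T}+T^{-\eta}e_\eta$, so \eqref{open} gives
\begin{equation}\label{tail}
N(\alpha(T))\le K+T^{-\eta}N(\eta).
\end{equation}
On the other hand, $N>K$ on $(0,\alpha_*)$. By continuity $N(\alpha_*)=K$, and so $\alpha_*<b$. Convexity and monotonicity now show that $N<K$ on $(\alpha_*,\infty)$ and that
$$
N(\alpha(T))-K\ge\frac{K-N(b)}{b-\alpha_*}\,(\alpha_*-\alpha(T)).
$$
Together with \eqref{tail}, this proves the lemma.
\end{proof}

\section{Polynomial stability}
\subsection{Some initial properties}
Stability and instability will follow from the same two lemmas. For $\sigma=\pm1$, consider the condition that for some $\delta>0$,
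\begin{equation}\tag{$\mathrm D_\sigma$}\label{D}
J(f_{s,g}^{\,\sigma})\le K\quad\text{whenever } s\ge\delta\text{ and }\|g\|_1=1.
\end{equation}
We write $(\mathrm D_+)$ and $(\mathrm D_-)$ for the two cases.

In Lemmas \ref{step} and \ref{chain} we assume that $(J,K)$ is effective and that \eqref{H} and \eqref{D} hold. We fix $s\ge\max\{\delta,\theta\}$ and $g\in\calL^1$, and put $u_r(y)=\|\Phi(r,s,y)g(y)\|$. By Lemma \ref{pathwise}, for each pair $r'\ge r\ge s$,
\begin{equation}\label{ugrowth}
u_{r'}\le M(r'/r)^\omega u_r\quad\text{almost everywhere.}
\end{equation}

\begin{lem}\label{step}
Let $T\ge T_0$ and $0\le a<\alpha(T)$. There is $c\in(0,1)$, depending only on $J,K,a,T$, with the following property. If $r\ge s$ and $u_r>0$ on a set $A$ of positive measure, then there are $\tau\in[1,T]$ and $A'\subseteq A$ of positive measure such that
$$
u_{\tau r}^\sigma\le c\,\tau^{-a}u_r^\sigma\quad\text{on }A'.
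$$
\end{lem}
\begin{proof}
Choose $0<c_0<c<1$ with $J(c_0e_{a,T})>K$, and let $\varepsilon=(c-c_0)T^{-a-\omega}/M$. The function $w(y)=\Phi(r,s,y)g(y)/u_r(y)$ on $A$ is essentially separably valued. Hence there are a unit vector $x$ and a set $A_1\subseteq A$ of positive measure on which $\|w-x\|\le\varepsilon$.

By nonsingularity, the image of the conditional probability $\PP(\cdot\mid A_1)$ under $\zeta(r,s,\cdot)$ has a density $\rho$ with respect to $\PP$. The function $\tilde g=\rho x$ has norm one, and
$$
f_{r,\tilde g}(\tau)=\frac1{\PP(A_1)}\int_{A_1}\|\Phi(\tau r,r,\zeta(r,s,y))x\|\,d\PP(y).
$$
Let $m(\tau)$ be the average over $A_1$ of
$$
u_{\tau r}(y)/u_r(y)=\|\Phi(\tau r,r,\zeta(r,s,y))w(y)\|.
$$
Lemma \ref{pathwise}, applied to $(w-x)\calX_{A_1}$, gives
$$
|m(\tau)-f_{r,\tilde g}(\tau)|\le(c-c_0)T^{-a},\quad\forall\tau\in[1,T].
$$

Since $J(f_{r,\tilde g}^{\,\sigma})\le K<J(c_0e_{a,T})$, monotonicity of $J$ provides $\tau\in[1,T]$ with $f_{r,\tilde g}(\tau)^\sigma<c_0\tau^{-a}$. If $\sigma=1$, it follows that $m(\tau)<c\tau^{-a}$. If $\sigma=-1$, it follows that $m(\tau)>\tau^a/c_0-(c-c_0)\ge\tau^a/c$. In either case $u_{\tau r}/u_r$ satisfies the same inequality as its average on a subset of $A_1$ of positive measure.
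\end{proof}

We now iterate this step, each time using an exponent suited to the remaining time.

\begin{lem}\label{chain}
Let $S>T_0$ and $0\le B<\int_{T_0}^S\alpha(T)\,dT/T$. If $u_s>0$ on a set $A$ of positive measure, then there are $r\in(Ss/T_0,Ss]$ and $A'\subseteq A$ of positive measure such that $u_r^\sigma\le e^{-B}u_s^\sigma$ on $A'$.
\end{lem}
\begin{proof}
As $\alpha$ is non-decreasing, its integral is the supremum of its lower sums. So we can choose $T_0<T_1<\dots<T_k=S$ and $0\le a_0\le\dots\le a_{k-1}$ with
$$
a_i<\alpha(T_i),\qquad\sum_{i<k}a_i\ln(T_{i+1}/T_i)\ge B.
$$
Put $\beta=0$ on $[1,T_0)$, $\beta=a_i$ on $[T_i,T_{i+1})$, and $\beta(S)=a_{k-1}$. Define $G(T)=\exp\int_1^T\beta(v)\,dv/v$ on $[1,S]$. Then $G$ is non-decreasing, $G=1$ on $[1,T_0]$, and $G(S)\ge e^B$. Since $\beta$ is non-decreasing,
\begin{equation}\label{barrier}
\tau^{-\beta(T)}G(T)\le G(T/\tau),\quad1\le\tau\le T\le S.
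\end{equation}
Let $c<1$ be the largest of the constants that Lemma \ref{step} gives for the pairs $(a_i,T_i)$, $i<k$.

Starting from $r_0=s$ and $A_0=A$, we construct $r_n\in[s,Ss]$ and sets $A_n\subseteq A$ of positive measure such that, with $D_n=Ss/r_n$,
\begin{equation}\label{induct}
u_{r_n}^\sigma\le c^n\,\frac{G(D_n)}{G(S)}\,u_s^\sigma\quad\text{on }A_n.
\end{equation}
Given $r_n$ and $A_n$, there are three possibilities.

- If $D_n<T_0$, then $G(D_n)=1$, and the lemma holds with $r=r_n$.

- If $u_{r_n}=0$ on a subset of $A_n$ of positive measure, then $\sigma=1$ by \eqref{induct}. Since $u_{Ss}=0$ on that subset, the lemma holds with $r=Ss$.

- Otherwise, let $i<k$ be the largest index with $T_i\le D_n$, so that $a_i=\beta(D_n)$. After discarding a null set, apply Lemma \ref{step} to $a_i,T_i,r_n,A_n$. It gives $\tau\le T_i\le D_n$ and a set $A_{n+1}$. With $r_{n+1}=\tau r_n$, inequality \eqref{barrier} yields \eqref{induct} for $n+1$.

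Suppose that the construction never stops. Then $u_{r_n}^\sigma\le c^nu_s^\sigma$ on $A_n$ for every $n$. For $\sigma=-1$ and large $n$, this contradicts the bound $u_{r_n}\le MS^\omega u_s$ from \eqref{ugrowth}. For $\sigma=1$ and large $n$, \eqref{ugrowth} gives $u_{Ss}\le MS^\omega c^nu_s\le e^{-B}u_s$ almost everywhere on $A_n$, and we take $r=Ss$.
\end{proof}

The next lemma supplies extremal examples.

\begin{lem}\label{model}
Let $G:\R_{\ge1}\to\R_{\ge1}$ be non-decreasing with $G(1)=1$. For $D\ge1$ put $\phi_D(t)=G(D/t)/G(D)$ if $t\le D$, and $\phi_D(t)=0$ if $t>D$. There is a contractive evolution family $\Phi_G$ on $\X$ such that for each $s>1$ all orbits $f_{s,g}$ with $\|g\|_1=1$ equal one function $\phi_D$, and every $D\ge1$ occurs for arbitrarily large $s$. In particular, if $\Phi_G$ is polynomially stable in mean with exponent $a$, then $\inf_DD^{-a}G(D)>0$.
\end{lem}
\begin{proof}
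Divide $[0,\infty)$ into the blocks $I_0=[0,1]$ and $I_n=(n!,(n+1)!]$, $n\ge1$. Let $\Phi_G(t,s)=0$ if $s,t$ lie in different blocks, $\Phi_G(t,s)=I$ if $s,t\in I_0$, and
$$
\Phi_G(t,s)=\frac{G((n+1)!/t)}{G((n+1)!/s)}\,I\quad\text{if }s,t\in I_n,\ n\ge1.
$$
For $s\in I_n$ the orbit is $\phi_D$ with $D=(n+1)!/s$, and this number runs through $[1,n+1)$. The last assertion follows from $\phi_D(D)=1/G(D)$.
\end{proof}

\subsection{General version}
The main result of the paper is the following estimate.

\begin{thm}\label{main}
Let $(J,K)$ be effective, and let $(\Phi,\zeta)$ satisfy \eqref{H} and $(\mathrm D_+)$. Then
\begin{equation}\label{estimate}
f_{s,g}(t)\le MT_0^\omega\exp\Big(-\int_{T_0}^t\alpha(T)\frac{dT}T\Big)\|g\|_1
\end{equation}
for all $t\ge T_0$, $s\ge\max\{\delta,\theta\}$ and $g\in\calL^1$. Hence $(\Phi,\zeta)$ is polynomially stable in mean with every exponent in $(0,\alpha_*)$. It is so with exponent $\alpha_*$ if
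\begin{equation}\label{dini}
\alpha_*<\infty\quad\text{and}\quad\int_{T_0}^\infty(\alpha_*-\alpha(T))\frac{dT}T<\infty.
\end{equation}
\end{thm}
\begin{proof}
For $t=T_0$, \eqref{estimate} is \eqref{growth}. Let $t>T_0$ and $0\le B<\int_{T_0}^t\alpha(T)\,dT/T$, and put
$$
A=\{u_{ts}>MT_0^\omega e^{-B}u_s\}.
$$
On $A$ we have $u_{ts}>0$, and hence $u_s>0$. If $\PP(A)>0$, then Lemma \ref{chain} with $S=t$, together with \eqref{ugrowth}, gives
$$
u_{ts}\le MT_0^\omega u_r\le MT_0^\omega e^{-B}u_s
$$
on a subset of $A$ of positive measure, which is absurd. So $\PP(A)=0$. Integrating over $\calM$ and letting $B$ increase, we get \eqref{estimate}.

If $a<\alpha_*$, or if $a=\alpha_*$ and \eqref{dini} holds, then $a\ln t-\int_{T_0}^t\alpha(T)\,dT/T$ is bounded above for $t\ge T_0$. The range $1\le t\le T_0$ is covered by \eqref{growth}, and the remaining assertions follow.
\end{proof}

The hypothesis, the exponent and the form of the estimate are all optimal.

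\begin{thm}\label{optimal}
\begin{enumerate}
\item For any gauge $J$ and any $K>0$, condition $(\mathrm D_+)$ forces polynomial stability in mean if and only if $(J,K)$ is effective.
\item If $(J,K)$ is effective, then $(\mathrm D_+)$ forces no exponent larger than $\alpha_*$.
\item Let $T_0>1$. Every continuous non-decreasing function $\beta:[T_0,\infty)\to(0,\infty)$ is the profile of an effective pair for which \eqref{estimate} is sharp up to a factor independent of $t$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Sufficiency is Theorem \ref{main}. If $(J,K)$ is not effective, take $G=1$ in Lemma \ref{model}. Then $\phi_D=\calX_{[1,D]}$, so $\Phi_G$ satisfies $(\mathrm D_+)$, and it is not polynomially stable in mean.

(2) We may assume $\alpha_*<\infty$. Take $G(T)=T^{\alpha_*}$. Then $\phi_D=e_{\alpha_*,D}$, and $J(\phi_D)\le K$ by \eqref{open} and monotonicity. Lemma \ref{model} excludes every larger exponent.

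(3) Extend $\beta$ to $[1,T_0]$ by the value $\beta(T_0)$. Take $G(T)=\exp\int_1^T\beta(v)\,dv/v$, $K=1$ and
$$
J(f)=\inf\{c>0:f\le c\phi_D\text{ for some }D\ge1\}.
$$
This map is monotone and positively homogeneous, hence a gauge, and $\Phi_G$ satisfies $(\mathrm D_+)$. Let $T\ge T_0$. Since $e_{\beta(T),T}\le\phi_T$, we have $J(e_{\beta(T),T})\le1$. If $0\le a<\beta(T)$, choose $\tau\in(1,T]$ with $\beta(T/\tau)>a$. An inequality $e_{a,T}\le c\phi_D$ requires $D\ge T$, and then $\tau^{-a}\le c\phi_D(\tau)\le c\tau^{-\beta(T/\tau)}$. Thus $J(e_{a,T})\ge\tau^{\beta(T/\tau)-a}>1$, and the profile is $\beta$. Finally, for each $t\ge T_0$ there are arbitrarily large $s$ with
$$
f_{s,g}(t)=\frac{\|g\|_1}{G(t)}=\frac{1}{G(T_0)}\exp\Big(-\int_{T_0}^t\beta(T)\frac{dT}T\Big)\|g\|_1.
$$
\end{proof}

For norm gauges the bound may depend on $g$, and the critical exponent is the root of a scalar equation.

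\begin{thm}\label{norms}
Let $J$ be a norm gauge, and consider the condition that for some $\delta>0$,
\begin{equation}\label{pointwise}
\sup_{s\ge\delta}J(f_{s,g})<\infty,\quad\forall g\in\calL^1.
\end{equation}
\begin{enumerate}
\item Condition \eqref{pointwise} forces polynomial stability in mean if and only if \eqref{N1} holds.
\item Polynomial stability in mean forces \eqref{pointwise} if and only if \eqref{N2} holds.
\item Suppose that \eqref{N1} and \eqref{N2} hold and that $K>\inf_{a>0}J(e_a)$. Then $(\mathrm D_+)$ forces polynomial stability in mean with the exponent $a$ determined by $J(e_a)=K$, and it forces no larger exponent.
\end{enumerate}
\end{thm}
\begin{proof}
(1) $\bullet$ Necessity. If \eqref{N1} fails, use Lemma \ref{model} with $G=1$.

$\bullet$ Sufficiency. Suppose first that $J(\calX_{[1,T]})<\infty$ for all $T$. By \eqref{growth}, the maps $g\mapsto J(f_{s,g}\calX_{[1,T]})$, with $s\ge\max\{\delta,\theta\}$ and $T\ge1$, are continuous seminorms on $\calL^1$. They are pointwise bounded. As in \cite{Duoc}, the uniform boundedness principle bounds them by some $K>0$ on the unit sphere. Now apply Theorem \ref{main} to the gauge $f\mapsto\sup_TJ(f\calX_{[1,T]})$.

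If $J(\calX_{[1,T]})=\infty$ for some $T>1$, then \eqref{pointwise} gives $\inf_{[1,T]}f_{s,g}=0$ for all $s\ge\delta$ and all $g$. Apply Theorem \ref{main} to the gauge $f\mapsto\inf_{[1,T]}f$ with $K=1/2$.

(2) Sufficiency follows from monotonicity and homogeneity. For necessity, consider the evolution families
\begin{equation}\label{power}
U_b(t,s)=\Big(\frac{\max\{t,1\}}{\max\{s,1\}}\Big)^{b}I
\end{equation}
with $b=-a$. Their normalized orbits equal $e_a$ for $s\ge1$.

(3) Lemma \ref{root} identifies $\alpha_*$ and gives \eqref{dini}. Apply Theorems \ref{main} and \ref{optimal}.
\end{proof}

\subsection{Discrete-time version}
For sequence spaces, no condition on the sampling times remains.

\begin{cor}\label{discrete}
Assume \eqref{H}. Let $\calE$ be a Banach sequence space with $|\calX_{\{1,\dots,n\}}|_\calE\to\infty$, and let $\{t_j\}\subset\R_{\ge1}$ be arbitrary. If $\sup_{s\ge\delta}|\{f_{s,g}(t_j)\}|_\calE<\infty$ for every $g\in\calL^1$, then $(\Phi,\zeta)$ is polynomially stable in mean.
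\end{cor}
\begin{proof}
The gauge of Example \ref{gauges}(b) satisfies $J(\calX_{[1,T]})\ge|\calX_{\{1,\dots,n\}}|_\calE$ as soon as $T\ge\max_{j\le n}t_j$. Thus \eqref{N1} holds.
\end{proof}

To illustrate Theorem \ref{norms}(3), take the condition $\sum_jf_{s,g}(j)/j\le K\|g\|_1$ of \cite[Corollary 3.4]{Hai}, with $K>1$. The best exponent that it forces is the root of $\sum_jj^{-1-a}=K$.

We next weaken the norm to scalar observations. Recall that $\X$ has \emph{cotype} $q\in[2,\infty)$ with constant $C_q$ if
$$
\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\Big\|\sum_j\varepsilon_jx_j\Big\|^2\Big)^{1/2}
$$
for all finite families in $\X$, where the $\varepsilon_j$ are independent uniform signs. The \emph{cotype index} $q(\X)\in[2,\infty]$ is the infimum of such $q$. The Maurey--Pisier theorem \cite{MP} states that $l^{q(\X)}$ is finitely representable in every infinite-dimensional real Banach space $\X$.

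Fix $\lambda>1$ and $1\le p<\infty$, and put
$$
m_j(s,g)=\int_\calM\Phi(\lambda^js,s,y)g(y)\,d\PP(y)\in\X.
$$
We consider the condition that for some $K>0$ and $\delta\ge\theta$,
\begin{equation}\label{W}
\Big(\sum_{j=1}^\infty|\langle m_j(s,g),x^*\rangle|^p\Big)^{1/p}\le K\|g\|_1\|x^*\|,\quad\forall s\ge\delta,\ g\in\calL^1,\ x^*\in\X^*.
\end{equation}
It is clearly necessary for polynomial stability in mean.

\begin{thm}\label{weak}
Let $\X$ be infinite-dimensional. Condition \eqref{W} forces polynomial stability in mean if and only if $1/p+1/q(\X)>1$. If $\X$ has cotype $q$ with constant $C_q$ and $1/\kappa:=1/p+1/q-1>0$, then \eqref{W} with a given $K$ forces the exponent
\begin{equation}\label{weak-exp}
a=\frac{\ln\big(1+(C_qK)^{-\kappa}\big)}{\kappa\ln\lambda}.
\end{equation}
For a Hilbert space, with $p<2$, $q=2$ and $C_2=1$, this exponent is optimal.
\end{thm}
\begin{proof}
$\bullet$ Sufficiency. If $1/p+1/q(\X)>1$, then $\X$ has a cotype $q$ as in the statement. Note that $\kappa\ge q$. Let $p'$ be the exponent conjugate to $p$, fix $n$, and write $m_j=m_j(s,g)$. We begin with a standard estimate from the theory of summing operators. For $b_j\ge0$, H\"older's inequality and \eqref{W} give $\|\sum_{j\le n}\pm b_jm_j\|\le K\|g\|_1\|b\|_{p'}$. Therefore
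$$
\Big(\sum_{j\le n}b_j^q\|m_j\|^q\Big)^{1/q}\le C_qK\|g\|_1\|b\|_{p'}.
$$
Take $b_j=\|m_j\|^{\kappa/p'}$, or $b_j=1$ if $p=1$. Since $1/\kappa=1/q-1/p'$, we get
\begin{equation}\label{summing}
\Big(\sum_{j\le n}\|m_j(s,g)\|^\kappa\Big)^{1/\kappa}\le C_qK\|g\|_1.
\end{equation}

Let $\varepsilon>0$. Approximating the $n$ functions $\Phi(\lambda^js,s,\cdot)g(\cdot)$ in $\calL^1$ by simple functions, we find a finite measurable partition $\{A_i\}$ of $\calM$ with
$$
f_{s,g}(\lambda^j)\le\varepsilon+\sum_i\|m_j(s,g\calX_{A_i})\|,\quad j\le n.
$$
Apply Minkowski's inequality, and then \eqref{summing} to each $g\calX_{A_i}$. Letting $\varepsilon\to0$ and then $n\to\infty$, we obtain $J(f_{s,g})\le C_qK\|g\|_1$ for the norm gauge
$$
J(f)=\Big(\sum_{j\ge1}f(\lambda^j)^\kappa\Big)^{1/\kappa}.
$$
As $J(e_a)=(\lambda^{a\kappa}-1)^{-1/\kappa}$, Theorem \ref{norms}(3) gives \eqref{weak-exp}.

$\bullet$ Necessity and optimality. Given unit vectors $x_n$, $n\ge0$, and numbers $d_n\in[0,1]$, choose unit functionals with $\langle x_n,x_n^*\rangle=1$ and put $P_nx=d_n\langle x,x_{n-1}^*\rangle x_n$. Let $n(t)$ be the integer part of $\log_\lambda\max\{t,1\}$. Then
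$$
\Phi(t,s)=P_{n(t)}\cdots P_{n(s)+1},
$$
where an empty product is $I$, is a contractive evolution family. For $s\ge1$, $n=n(s)$ and $j\ge1$,
\begin{equation}\label{rankone}
\Phi(\lambda^js,s)x=d_{n+1}\cdots d_{n+j}\langle x,x_n^*\rangle x_{n+j}.
\end{equation}

Suppose that $1/p+1/q(\X)\le1$. Apply the Maurey--Pisier theorem to $\X$ viewed as a real space. For each $k$ it gives unit vectors $z_1,\dots,z_k$ with $\|\sum b_jz_j\|\le2\|b\|_{q(\X)}$ for all real $b_j$. By duality, applied to the real and imaginary parts of $x^*$,
$$
\Big(\sum_{j\le k}|\langle z_j,x^*\rangle|^p\Big)^{1/p}\le4\|x^*\|.
$$
Let $\{x_n\}$ list these blocks for $k=1,2,\dots$ in succession. Put $d_n=0$ at the first index of each block, and $d_n=1$ elsewhere. By \eqref{rankone}, \eqref{W} holds with $K=4$. For each $j$, however, $\|\Phi(\lambda^js,s)\|=1$ for arbitrarily large $s$. So $\Phi$ is not polynomially stable in mean.

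In a Hilbert space, take $\{x_n\}$ orthonormal and $d_n=\lambda^{-a}$, with $a$ from \eqref{weak-exp}. Since $1/p=1/\kappa+1/2$, the inequalities of H\"older and Bessel give \eqref{W} with the constant $(\lambda^{a\kappa}-1)^{-1/\kappa}=K$. Here $\|\Phi(\lambda^js,s)\|=\lambda^{-aj}$ for $s\ge1$, so no larger exponent is possible.
\end{proof}

\subsection{Continuous-time version}
Theorem \ref{norms} and Example \ref{gauges}(a) give at once the exact class of function spaces.

\begin{cor}
Let $\calQ$ be a Banach function space over $\R_{\ge1}$. Consider the condition that for some $\delta>0$ we have $\sup_{s\ge\delta}|f_{s,g}|_\calQ<\infty$ for every $g\in\calL^1$. It forces polynomial stability in mean if and only if $|\calX_{[1,T]}|_\calQ\to\infty$. It is equivalent to this stability for all pairs satisfying \eqref{H} if and only if, in addition, $e_a\in\calQ$ for every $a>0$.
\end{cor}

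For instance, the norm $\int_1^\infty|f(t)|\,\frac{dt}{t(1+\ln t)}$ qualifies. It violates \eqref{hai-class}, and after the substitution $t=e^x$ it also violates the assumptions of \cite{Duoc}.

For Rolewicz functionals we can decide exactly when the critical exponent is attained.

\begin{thm}\label{rolewicz}
Let $R$ be a Rolewicz function and $K>0$. Then $(J_R,K)$ is effective, and
$$
\alpha_*=\frac1K\int_0^1R(v)\frac{dv}v\in(0,\infty].
$$
If $\alpha_*<\infty$, then $(\mathrm D_+)$ forces polynomial stability in mean with exponent $\alpha_*$ if and only if
\begin{equation}\label{logmoment}
\int_0^1R(v)\ln\frac1v\,\frac{dv}v<\infty.
\end{equation}
\end{thm}
\begin{proof}
Put $\psi(u)=R(e^{-u})$ for $u\ge0$. This function is positive, non-increasing and right-continuous. We have
$$
J_R(\calX_{[1,T]})=R(1)\ln T,\qquad J_R(e_{a,T})=\frac1a\int_0^{a\ln T}\psi(u)\,du\quad(a>0).
$$
So the pair is effective. Letting $T\to\infty$ in \eqref{open} gives $K\alpha_*=\int_0^\infty\psi$, which is the stated formula. Assume now that $\alpha_*<\infty$. Condition \eqref{logmoment} reads $\int_0^\infty u\psi(u)\,du<\infty$.

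$\bullet$ Sufficiency. From $J_R(e_{\alpha(T),T})\le K$ we get
$$
K(\alpha_*-\alpha(T))\le\int_{\alpha(T_0)\ln T}^\infty\psi(u)\,du.
$$
By Fubini's theorem, \eqref{logmoment} implies \eqref{dini}, and Theorem \ref{main} applies.

$\bullet$ Necessity. Suppose that $\int_0^\infty u\psi(u)\,du=\infty$. Let $\nu$ be the probability law on $(0,\infty)$ with $\nu((u,\infty))=\psi(u)/\psi(0)$. Consider the multiple
$$
\mu=\frac K{\psi(0)}\sum_{n\ge0}\nu^{*n}
$$
of its renewal measure. A random walk that starts at $0$ and has step law $\nu$ leaves $[0,w]$ exactly once, almost surely. Hence
\begin{equation}\label{renewal}
\int_{[0,w]}\psi(w-v)\,d\mu(v)=K,\quad\forall w\ge0.
\end{equation}
In particular $F(w)=\mu([0,w])$ is finite. Also $F(w)\to\infty$ as $w\to\infty$.

Put $\ell(x)=\inf\{w\ge0:F(w)\ge x\}$ for $x\ge0$. Then $\ell(x)\le w$ if and only if $x\le F(w)$, so $\ell$ maps Lebesgue measure on $[0,\infty)$ to $\mu$. Take $G(T)=e^{\ell(\ln T)}$ in Lemma \ref{model}. For $D=e^x$, \eqref{renewal} gives
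$$
J_R(\phi_D)=\int_0^x\psi(\ell(x)-\ell(x'))\,dx'\le\int_{[0,\ell(x)]}\psi(\ell(x)-v)\,d\mu(v)=K.
$$
Thus $\Phi_G$ satisfies $(\mathrm D_+)$.

Let a hat denote the Laplace transform. By \eqref{renewal}, $\hat F(z)=K/(z^2\hat\psi(z))$ for $z>0$. Since $K\alpha_*=\hat\psi(0)$,
$$
z\int_0^\infty e^{-zw}(\alpha_*F(w)-w)\,dw=\frac1{\hat\psi(z)}\int_0^\infty\frac{1-e^{-zu}}z\,\psi(u)\,du.
$$
The right side tends to infinity as $z\downarrow0$, so $\alpha_*F(w)-w$ is unbounded above. For $D=e^{F(w)}$ we have $D^{-\alpha_*}G(D)\le e^{w-\alpha_*F(w)}$. By Lemma \ref{model}, $\Phi_G$ is not polynomially stable in mean with exponent $\alpha_*$.
\end{proof}

\section{Polynomial instability}
\subsection{General version}
We now use Lemma \ref{chain} with $\sigma=-1$. No lower bound on $\Phi$ is assumed.

\begin{thm}\label{main-un}
Let $(J,K)$ be effective, and let $(\Phi,\zeta)$ satisfy \eqref{H} and $(\mathrm D_-)$. Then
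$$
f_{s,g}(t)\ge\frac1{MT_0^\omega}\exp\Big(\int_{T_0}^{T_0t}\alpha(T)\frac{dT}T\Big)
$$
for $t\ge1$, $s\ge\max\{\delta,\theta\}$ and $\|g\|_1=1$. Hence $(\Phi,\zeta)$ is polynomially unstable in mean with every exponent in $(0,\alpha_*)$, and with exponent $\alpha_*$ if \eqref{dini} holds.
\end{thm}
\begin{proof}
The case $t=1$ is trivial. Let $t>1$ and $0\le B<\int_{T_0}^{T_0t}\alpha(T)\,dT/T$, and put $A=\{MT_0^\omega u_{ts}<e^Bu_s\}$. Then $u_s>0$ on $A$. If $\PP(A)>0$, Lemma \ref{chain} with $S=T_0t$ gives $r\in(ts,T_0ts]$ such that $u_r\ge e^Bu_s$ on a subset of $A$ of positive measure. This is impossible, because $u_r\le MT_0^\omega u_{ts}$ almost everywhere by \eqref{ugrowth}. So $\PP(A)=0$, and we conclude as in Theorem \ref{main}.
\end{proof}

\begin{cor}
Let $K>0$, and let $J$ be a gauge with $J(f)=\sup_TJ(f\calX_{[1,T]})$ for all $f$. Then $(\mathrm D_-)$ forces polynomial instability in mean if and only if $(J,K)$ is effective. In that case it forces no exponent larger than $\alpha_*$.
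\end{cor}
\begin{proof}
Sufficiency is Theorem \ref{main-un}. If the pair is not effective, then $J(e_0)\le K$, and the family $U_0$ in \eqref{power} satisfies $(\mathrm D_-)$. If it is effective and $\alpha_*<\infty$, then $J(e_{\alpha_*})\le K$ by \eqref{open}, and $U_{\alpha_*}$ satisfies $(\mathrm D_-)$.
\end{proof}

\subsection{Discrete-time and continuous-time versions}
\begin{cor}
Let $J(f)=|\{f(t_j)\}|_\calE$, with $\calE$ and $\{t_j\}$ as in Corollary \ref{discrete}, or let $J(f)=|f|_\calQ$, with $|\calX_{[1,T]}|_\calQ\to\infty$. For every $K>0$, condition $(\mathrm D_-)$ forces polynomial instability in mean. If \eqref{N2} holds and $K>\inf_{a>0}J(e_a)$, then it forces the exponent $a$ determined by $J(e_a)=K$, and no larger one.
\end{cor}
\begin{proof}
In both cases \eqref{N1} holds, so Theorem \ref{main-un} applies. Under the additional assumptions, Lemma \ref{root} identifies $\alpha_*$ and gives \eqref{dini}. The family $U_{\alpha_*}$ shows that the exponent is optimal.
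\end{proof}

\begin{rem}
The results transfer to other growth rates by rescaling time, in the spirit of \cite{DS}. If $h:[0,\infty)\to[1,\infty)$ is an increasing homeomorphism, replace each time variable $t$ in $\Phi$ and $\zeta$ by $h^{-1}(\max\{t,1\})$. Bounds by powers of $h(t)/h(s)$ then become polynomial bounds. In particular, taking $h(t)=e^t$ and a one-point space $\calM$ gives the sharp forms of the theorems of Datko and Rolewicz for exponentially bounded evolution families.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Datko} R. Datko, \emph{Uniform asymptotic stability of evolutionary processes in a Banach space}, SIAM J. Math. Anal. 3 (1972), 428--445.
\bibitem{Drag} D. Dragi\v{c}evi\'c, \emph{A version of a theorem of R. Datko for stability in average}, Systems Control Lett. 96 (2016), 1--6.
\bibitem{DS} D. Dragi\v{c}evi\'c and C. M. Silva, \emph{Generalized dichotomies via time rescaling}, Discrete Contin. Dyn. Syst. Ser. S 18 (2025), 3917--3944.
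\bibitem{Duoc} T. V. Duoc, \emph{Extending a theorem of Datko for evolutionary family}, arXiv:2009.04178.
\bibitem{GLL} A. G\u{a}in\u{a}, C. L\u{a}zureanu and N. Lupa, \emph{Weighted summability criteria for stability and instability of discrete dynamics with general growth rates}, arXiv:2611.16352.
\bibitem{Gluck} J. Gl\"uck, \emph{On weak decay rates and uniform stability of bounded linear operators}, arXiv:1501.05834.
\bibitem{Grip} G. Gripenberg, \emph{Computing the joint spectral radius}, Linear Algebra Appl. 234 (1996), 43--60.
\bibitem{Hai} P. V. Hai, \emph{Polynomial behavior in mean of stochastic skew-evolution semiflows}, arXiv:1902.04214.
\bibitem{MP} B. Maurey and G. Pisier, \emph{S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach}, Studia Math. 58 (1976), 45--90.
\bibitem{Muller} V. M\"uller, \emph{Local spectral radius formula for operators in Banach spaces}, Czechoslovak Math. J. 38 (1988), 726--729.
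\bibitem{vN95} J. M. A. M. van Neerven, \emph{Exponential stability of operators and operator semigroups}, J. Funct. Anal. 130 (1995), 293--309.
\bibitem{vNbook} J. M. A. M. van Neerven, \emph{The Asymptotic Behaviour of Semigroups of Linear Operators}, Birkh\"auser, 1996.
\bibitem{vN02} J. M. A. M. van Neerven, \emph{Lower semicontinuity and the theorem of Datko and Pazy}, Integral Equations Operator Theory 42 (2002), 482--492.
\bibitem{Pliss} V. A. Pliss, \emph{On a conjecture of Smale}, Differ. Uravn. 8 (1972), 268--282.
\bibitem{PPP} P. Preda, A. Pogan and C. Preda, \emph{Functionals on sequence spaces connected with the exponential stability of evolutionary processes}, Acta Math. Univ. Comenianae 74 (2005), 211--218.
\bibitem{Rolewicz} S. Rolewicz, \emph{On uniform $N$-equistability}, J. Math. Anal. Appl. 115 (1986), 434--441.
\bibitem{Stoica} D. Stoica, \emph{Uniform exponential dichotomy of stochastic cocycles}, Stochastic Process. Appl. 120 (2010), 1920--1928.
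\bibitem{FMB} T. M. Szem\'ely F\"ul\"op, M. Megan and D. I. Borlea, \emph{On uniform stability with growth rates of stochastic skew-evolution semiflows in Banach spaces}, Axioms 10 (2021), 182.
\bibitem{Weiss} G. Weiss, \emph{Weakly $l^p$-stable linear operators are power stable}, Internat. J. Systems Sci. 20 (1989), 2323--2328.
\bibitem{Zabczyk} J. Zabczyk, \emph{Remarks on the control of discrete-time distributed parameter systems}, SIAM J. Control 12 (1974), 721--735.
\end{thebibliography}
\end{document}
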